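# Seeing Around Kinks: What One Smooth Region Reveals About a Rectifier Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a rectifier network consists of smooth regions separated by kinks, and it has been argued that an optimizer cannot know what lies beyond a kink without crossing it. This paper asks how much of the landscape is determined by an arbitrarily small patch of one region. For the squared loss on random networks of fixed depth and comparable widths, there are two sharp thresholds. The patch determines the entire landscape until the number of examples reaches the number of *paths* through the network. It continues to determine every kink until a much larger threshold, which counts *pairs of paths*. With $L$ layers of width $m$, the thresholds are $m^L$ and about $m^{2L-1}/2^L$, although the network has fewer than $Lm^2$ weights. Between the thresholds, the Taylor optimum bounds the remaining uncertainty uniformly over weight space. The second half of the paper gives a criterion that also applies to trained weights, and shows that the logistic loss has no threshold at all.

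## 1. Introduction

Gradient-based optimizers see a loss function locally. In a rectifier network the gradient jumps whenever a neuron switches on or off for some example, so local information appears to expire at the nearest kink. Balduzzi, McWilliams & Butler-Yeoman (2017) build a theory of neural optimization on this picture. They model the landscape as an adversary that supplies a new convex *Taylor loss* in each smooth region. They argue that one region cannot predict another, and conclude that optimizers must explore.

Their regret bound does not depend on the adversary being unpredictable, but their case for exploration does. The same dataset generates every region, so the adversary is constrained. ***Once one smooth region is fixed, how much freedom does the rest of the landscape have?***

Theorem 1 answers the question for random networks with the squared loss. With input dimension $d$ and hidden widths $p_1,\dots,p_{L-1}$, the answer changes at the sample sizes

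$$
n_1=d\prod_{l=1}^{L-1}p_l
\qquad\text{and}\qquad
n_2=\frac d2\prod_{l=1}^{L-1}\binom{p_l+1}{2}. \tag{1}
$$

Below $n_1$ there is no freedom. Between $n_1$ and $n_2$ the heights of other regions can change, but no kink can move. Above $n_2$ the kinks can move too.

Section 3 presents the two ingredients. The first is a linear-algebraic condition on an activation configuration under which its region determines the inputs. The second shows that the gates of a deep random network satisfy few low-degree polynomial equations, even though all of them are functions of one input.

### 1.1. Comparison with related work

The closest literature reconstructs data from a gradient. Wang, Lee & Lei (2023) give guarantees for wide two-layer networks. Dimitrov et al. (2024) recover batches exactly when they are no larger than the width and the input dimension. Counting dimensions shows that one gradient cannot determine more than about (number of weights)$/d$ generic examples. A patch of the landscape contains more information than a gradient, and we determine how much more.

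Our problem is a structured tensor decomposition. Johnston, Lovitz & Vijayaraghavan (2023) and Dastidar, Weicht & Wein (2025) recover generic rank-one matrices efficiently from their span. Here the relevant span lies in a space of dimension $n_1$ and is uninformative once it fills that space. To reach $n_2$ we use the tangential contact method of Chiantini & Ciliberto (2002) and Chiantini & Ottaviani (2012). Their identifiability results concern generic factors, whereas all but one of our factors are binary and are chosen by the network.

The expansion of a rectifier network over paths is standard (Choromanska et al., 2015). Stock & Gribonval (2023) use it to study identifiability of the weights, where we study the data. For one hidden layer, Montanari & Zhong (2022) show that the Jacobian has full rank up to $n_1$ examples, within logarithmic factors. Karhadkar et al. (2024) remove the logarithms for uniformly sampled activation configurations. As in their work, we reduce a generic rank to a property of a binary matrix.

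Linear independence of monomials in *independent* random bits is studied by Odlyzko (1988), Abbe, Shpilka & Wigderson (2015) and Baldi & Vershynin (2019). Theorem 3 is an analogue for the dependent gates of a deep network. To our knowledge, neither threshold in (1) was previously known for reconstructing the landscape.

## 2. Reconstructing Rectifier Landscapes

Consider a network without biases, with weights $W=(W_1,\dots,W_L)$, $L\ge2$, and scalar output. Let $\rho(a)=\max(a,0)$ and set

$$
h_0=x\in\mathbb R^d,\qquad h_l=\rho(W_lh_{l-1})\in\mathbb R^{p_l},\qquad f_W(x)=W_Lh_{L-1}.
$$

Assume $d\geq2$. The **gates** of hidden layer $l$ are $s_l=\mathbf 1[W_lh_{l-1}>0]$. A dataset $\mathcal D=(x_i,y_i)_{i=1}^n$ has **landscape**

$$
\hat\ell_{\mathcal D}(V)=\frac1n\sum_{i=1}^n\big(f_V(x_i)-y_i\big)^2 .
$$

The **activation configuration** at $V$ lists all gates on all examples. A **kink** is a weight at which the configuration is not locally constant. A weight $W$ is **regular** if, on every example, no hidden pre-activation is zero and every hidden layer has an active neuron.

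### 2.1. What kind of reconstruction is possible?

Suppose an observer knows the architecture and $n$, and can evaluate the loss near $W$. The observer can deduce exactly what is common to all datasets consistent with these evaluations.

**Definition 1.** A ***look-alike*** of $\mathcal D$ at $W$ is a dataset $\mathcal D'$ of size $n$ such that $\hat\ell_{\mathcal D'}=\hat\ell_{\mathcal D}$ on some neighborhood of $W$. We say $W$ ***reveals the kinks*** if every look-alike has the same kinks as $\mathcal D$. It ***reveals the landscape*** if every look-alike has the same loss on all of weight space.

Look-alikes are otherwise arbitrary. They need not be generic or share the activation configuration of $\mathcal D$. Datasets that differ only in their order are identified.

### 2.2. Paths and Pairs of Paths

Let $M=\prod_l p_l$ and $R=\prod_l\binom{p_l+1}2$, so that $n_1=dM$ and $n_2=dR/2$.

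**Definition 2.** The ***path vector*** and ***pair vector*** of an input are

$$
\pi=\bigotimes_{l=1}^{L-1}s_l\in\{0,1\}^M,
\qquad
P=\bigotimes_{l=1}^{L-1}(s_{l,j}s_{l,k})_{j\le k}\in\{0,1\}^R .
$$

Write $\pi_i,P_i$ for their values on $x_i$ at $W$. Let $Z$ be the $n\times n_1$ matrix with rows $z_i=\pi_i\otimes x_i$.

Let $\theta(V)\in\mathbb R^{n_1}$ list the products of the weights along the input-to-output paths. Wherever the configuration is that of $W$,

$$
f_V(x_i)=\langle\theta(V),z_i\rangle. \tag{2}
$$

**Observation 1** (the content of a smooth region)**.** *On an open set with constant activation configuration, the loss is a polynomial. The polynomial determines, and is determined by, the triple*

$$
Q=\sum_i P_i\otimes x_ix_i^\top,\qquad Z^\top y,\qquad \|y\|^2. \tag{3}
$$

Following Balduzzi et al. (2017), the **Taylor loss** at a regular $W$, averaged over the dataset, is

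$$
\mathfrak T_W(V)=\frac1n\sum_i\big(f_W(x_i)+\langle\nabla_Wf_W(x_i),V-W\rangle-y_i\big)^2 .
$$

Its minimum $\mathfrak T_W^*$ is the **Taylor optimum**. By (2), the Taylor loss is a function of (3). Conversely, suppose there is one hidden layer and the output weights are nonzero. Varying $V_1$ then sweeps out every value of $\theta$, so a single Taylor loss determines (3).

### 2.3. Two Thresholds

Fix $L\ge2$ and $A\ge1$. The **random model** at scale $m$ makes three assumptions.

- **R1.** The widths satisfy $m\le p_l\le Am$, and $d\ge m$.
- **R2.** The weights are independent centered Gaussians, independent of the data. Their variance is positive and depends only on the layer.
- **R3.** The inputs are i.i.d. from a law $\mu$ with a density. Independent $x,x'\sim\mu$ satisfy $\Pr[\sin\angle(x,x')\le\alpha]\le(A\alpha)^{m-1}$ for all $\alpha>0$. The labels have a joint density given the inputs.

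Standard Gaussian inputs satisfy R3. So does any distribution on $[0,1]^d$ after adding uniform noise of fixed amplitude to each coordinate, see section A1.

**Theorem 1** (what one smooth region reveals)**.** *For every $\varepsilon\in(0,1)$ there are $c,m_0>0$, depending only on $\varepsilon,L,A$, with the following property. In the random model with $m\ge m_0$ and $n\le e^{cm}$, with probability at least $1-e^{-cm}$:*

- **Everything is revealed.** *If $n\le(1-\varepsilon)n_1$, then $\mathcal D$ is its own only look-alike at $W$.*
- **Only the kinks are revealed.** *If $n_1<n\le(1-\varepsilon)n_2$, then every look-alike has the same inputs as $\mathcal D$, but $W$ does not reveal the landscape.*
- **Neither is revealed.** *If $n\ge(1+\varepsilon)n_2$, then $W$ reveals neither the kinks nor the landscape.*

See section A5 for the proof.

**Implications of the theorem.** In the first regime, finitely many loss values in an arbitrarily small ball determine the gradient in every region and the set of global minimizers. No activation has to change for this information to be collected.

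For one hidden layer, the theorem is a statement about one Taylor loss. It determines all other Taylor losses up to about $dp_1$ examples, the interpolation threshold. It determines all inputs up to about $dp_1^2/4$ examples.

Depth separates both thresholds from the parameter count. An extra layer of width $m$ adds $m^2$ weights, but multiplies $n_1$ by $m$ and $n_2$ by about $m^2/2$. Deeper networks have more kinks, and each of their regions also says more about where the kinks are.

The theorem concerns exact information. It provides neither an efficient algorithm nor stability to noise.

## 3. Activation Configurations and Exploration

This section identifies the property of an activation configuration that makes its region informative, and then shows that random networks have it.

### 3.1. Which Regions Reveal the Landscape?

**Definition 3.** The configuration at $W$ ***splits*** if the examples can be divided into $d-1$ groups, possibly empty, such that $(P_i)_{i\in I\cup I'}$ is linearly independent for all groups $I,I'$, equal or not.

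**Theorem 2** (a criterion at all weights)**.** *Fix any architecture and any $n$. For Lebesgue-almost every dataset, the following hold simultaneously at every regular $W$.*

- **(a) Kinks.** *If the configuration splits, every look-alike has the same inputs as $\mathcal D$.*
- **(b) Landscape.** *If the configuration splits and $\operatorname{rank}Z=n$, the only look-alike is $\mathcal D$. If $\operatorname{rank}Z<n$, the landscape is not revealed. The rank is $n$ whenever the examples can be divided into $d$ groups, each with linearly independent path vectors.*
- **(c) Limit.** *If $n>\frac{(d+1)(d+2)}{d(d-1)}\,n_2$, the kinks are not revealed.*

The exceptional null set does not depend on $W$, so the theorem covers weights trained on $\mathcal D$. It also gives the Taylor optimum a new role.

**Corollary 1** (the Taylor optimum bounds the adversary's freedom)**.** *In case (a), let $\Pi$ be the orthogonal projection onto the column space of $Z$. The look-alikes are exactly the datasets with the same inputs and with labels*

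$$
y'=\Pi y+u,\qquad \Pi u=0,\qquad \|u\|=\|y-\Pi y\|.
$$

*Moreover $\|u\|^2\le n\mathfrak T_W^*$, with equality for one hidden layer with nonzero output weights. Every look-alike therefore satisfies*

$$
\sup_V\Big|\sqrt{\hat\ell_{\mathcal D'}(V)}-\sqrt{\hat\ell_{\mathcal D}(V)}\Big|\le2\sqrt{\mathfrak T_W^*}.
$$

### 3.2. Random Gates Satisfy Few Equations

**Theorem 3** (independence of paths and pairs)**.** *For every $\varepsilon\in(0,1)$ there are $c,m_0>0$, depending only on $\varepsilon,L,A$, such that the following holds in the random model with $m\geq m_0$. If $N\le(1-\varepsilon)R$, the pair vectors of $N$ independent inputs are linearly independent with probability at least $1-Ne^{-cm}$. The same holds for path vectors if $N\le(1-\varepsilon)M$.*

The difficulty is that $N$ can greatly exceed the number of weights, so the weights cannot supply fresh randomness for each example. The proof instead reveals the gates of one input in order. Most gates remain uncertain given their predecessors, as in the sources of Santha & Vazirani (1986). A large family of polynomial equations would predict a constant fraction of them.

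### 3.3. The Logistic Loss Has No Threshold

The thresholds arise because the squared loss compresses the data into (3). The logistic loss does not compress it.

**Theorem 4** (logistic landscapes are revealed at every sample size)**.** *Use the loss $\log(1+e^{-yf})$, with all labels in $\{\pm1\}$. For every dataset and every regular $W$, all look-alikes have the same inputs. For almost every choice of inputs, they also have the same labels, whatever the labels and the regular weight.*

## 4. Discussion

Gradients in a rectifier network jump at kinks, yet the jumps can be determined in advance. In the random model, one region fixes the landscape up to the number of paths and fixes the kinks up to $n_2$. In the first regime of Theorem 1, and under the logistic loss, exploration supplies no information that is absent from the first region. Its value there must come from limits on computation or precision.

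Three questions remain.

1. Can the inputs be recovered efficiently for $n$ well above $n_1$?
2. How precisely must the loss be measured to locate distant kinks?
3. Does the activation configuration continue to split during training?

# APPENDIX

## A1. Background

**Generic rank.** A matrix whose entries are polynomials in $X$ has its maximal rank outside a proper algebraic set, and hence for almost every $X$.

**Semialgebraic sets** (van den Dries, 1998). A semialgebraic set of positive measure has nonempty interior. The projection of a semialgebraic set is semialgebraic, and the projection map has a semialgebraic section. A semialgebraic map on an open set is $C^1$ on a dense open subset.

**Slepian's inequality** (Slepian, 1962). If $U,U'$ are centered Gaussian vectors with unit variances and $\mathbb EU_iU_j\le\mathbb EU'_iU'_j$ for all $i,j$, then $\Pr[\max_i U_i\le0]\le\Pr[\max_i U'_i\le0]$.

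**Small balls.** A ball of radius $r$ in $\mathbb R^j$ has volume at most $(2\pi er^2/j)^{j/2}$. A Gaussian with covariance $\sigma^2I_j$ and any mean therefore lies in it with probability at most

$$
\big(er^2/(j\sigma^2)\big)^{j/2}. \tag{4}
$$

**Examples for R3.** For standard Gaussian inputs, the sine of the angle has density proportional to $u^{d-2}(1-u^2)^{-1/2}$ on $[0,1]$. Substituting $u=\alpha v$ gives the bound $\alpha^{d-1}$.

Now add uniform noise on $[-\sigma,\sigma]^d$, with $\sigma\le1$, to any law on $[0,1]^d$. The result has density at most $(2\sigma)^{-d}$ and norm at most $2\sqrt d$. Given $x$, the event in R3 confines $x'$ to a cylinder of radius $2\alpha\sqrt d$ and length $4\sqrt d$. Its probability is at most $(C\alpha/\sigma^2)^{d-1}$ for an absolute constant $C$.

## A2. Proof of Observation 1

*Proof.* By (2),

$$
n\hat\ell(V)=\theta(V)^\top Z^\top Z\,\theta(V)-2\langle Z^\top y,\theta(V)\rangle+\|y\|^2 .
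$$

The terms are homogeneous of degrees $2L$, $L$ and $0$, so the polynomial determines each of them. Distinct paths have distinct monomials, so the middle term determines $Z^\top y$.

For paths $j=(j_0,\dots,j_{L-1})$ and $k=(k_0,\dots,k_{L-1})$, the entry $(Z^\top Z)_{jk}$ depends only on the unordered pairs $\{j_l,k_l\}$. It is the corresponding entry of $Q$. The monomial $\theta_j\theta_k$ determines these pairs, since $\{j_l,k_l\}$ are the column indices of its two factors from $V_{l+1}$. Its coefficient in the first term is therefore that entry of $Q$ times a positive integer that does not depend on the data. □

## A3. Proof of Theorem 2 and Corollary 1

There are finitely many activation configurations, so we may exclude a separate null set for each. We also assume that the inputs are nonzero and pairwise non-parallel.

For a list $\mathbf P=(P_1,\dots,P_n)$ of vectors in $\{0,1\}^R$, define

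$$
\Phi_{\mathbf P}(X)=\sum_iP_i\otimes x_ix_i^\top
$$

for *all* $X=(x_1,\dots,x_n)$, whether or not $X$ produces the list $\mathbf P$. Write $x\odot u=xu^\top+ux^\top$. The differential is

$$
D\Phi_{\mathbf P}(X)[u_1,\dots,u_n]=\sum_iP_i\otimes(x_i\odot u_i).
$$

Let $\Lambda_{\mathbf P}(X)$ be its image. For nonzero $P\in\{0,1\}^R$, define the linear space

$$
\Gamma_P(X)=\{x\in\mathbb R^d:\ P\otimes(x\odot u)\in\Lambda_{\mathbf P}(X)\text{ for all }u\}.
$$

**Lemma 1.** *Suppose $\mathbf P$ splits. For almost every $X$, the differential is injective, $\Gamma_{P_i}(X)=\mathbb Rx_i$ for every $i$, and $\Gamma_P(X)=0$ for every other nonzero binary $P$.*

*Proof.* Fix $P$. Consider the linear system

$$
P\otimes(x\odot e_b)=\sum_iP_i\otimes(x_i\odot u_i^b),\qquad b=1,\dots,d,
$$

in the unknowns $x$ and $u_i^b$. Its solution space has dimension $\dim\Gamma_P(X)+d\dim\ker D\Phi_{\mathbf P}(X)$. Note that $x_i\in\Gamma_{P_i}(X)$ always. By generic rank, it suffices to find one $X$ at which this dimension is at most $1$ if $P$ is in the list, and $0$ otherwise.

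Let $\chi(i)$ be the group of example $i$, and regard group $d$ as empty. Set $x_i=e_{\chi(i)}$ and $E_a=\operatorname{span}\{P_i:\chi(i)=a\}$. View $D\Phi_{\mathbf P}(X)[u]$ as a symmetric $d\times d$ matrix with entries in $\mathbb R^R$. Its $(a,b)$ entry is

$$
\sum_{\chi(i)=a}u_{i,b}P_i+\sum_{\chi(i)=b}u_{i,a}P_i .
$$

If all entries vanish, then $u=0$ by Definition 3. The differential is thus injective.

The $(a,a)$ entry lies in $E_a$, whereas that of $P\otimes(x\odot e_a)$ is $2\langle x,e_a\rangle P$. Hence $x\in\Gamma_P(X)$ has zero $a$-th coordinate unless $P\in E_a$. Distinct spaces $E_a$ meet only in $0$, so $\dim\Gamma_P(X)\le1$, and $\Gamma_P(X)=0$ if $P$ lies in none of them.

It remains to treat $P\in E_a$ that is not in the list. Parallel nonzero binary vectors are equal, so the unique expansion of $P$ in group $a$ involves at least two examples. Move one of them to group $d$. Any two new groups are contained in two old groups, so they remain independent. Now $P$ lies in none of the spans, and the preceding argument applied to the new groups gives dimension $0$. □

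**Lemma 2.** *Suppose $\mathbf P$ splits. For almost every $X$, the following holds for every list $\mathbf P'$ of $n$ binary vectors and every $X'$. If $\Phi_{\mathbf P'}(X')=\Phi_{\mathbf P}(X)$, then $P'_i=P_i$ and $x_i'=\pm x_i$ after reordering.*

*Proof.* Fix one of the finitely many lists $\mathbf P'$. The pairs $(X,X')$ that satisfy the equation but violate the conclusion form a semialgebraic set. Suppose its projection to $X$ has positive measure. By section A1, some nonempty open set carries a $C^1$ map $X\mapsto X'(X)$ selecting such pairs. Choose $X$ in this open set satisfying Lemma 1.

Differentiating $\Phi_{\mathbf P'}(X'(X))=\Phi_{\mathbf P}(X)$ gives $\Lambda_{\mathbf P}(X)\subseteq\Lambda_{\mathbf P'}(X')$. The first space has dimension $nd$ and the second has dimension at most $nd$. They are therefore equal, and $D\Phi_{\mathbf P'}(X')$ is injective.

It follows that $P'_k\ne0$, $x'_k\ne0$ and $x'_k\in\Gamma_{P'_k}(X)$ for every $k$. By Lemma 1, $P'_k=P_{i(k)}$ and $x'_k=t_kx_{i(k)}$ for some index $i(k)$ and scalar $t_k$.

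Injectivity of $D\Phi_{\mathbf P}(X)$ makes the tensors $P_i\otimes x_ix_i^\top$ linearly independent. Comparing coefficients gives $\sum_{k:i(k)=i}t_k^2=1$ for every $i$. Thus $k\mapsto i(k)$ is onto, hence bijective, and $t_k=\pm1$. This contradicts the choice of $X'$. □

**Proof of (a).** Let $\mathcal D'$ be a look-alike. Take a ball around $W$ on which the losses agree and the configuration of $\mathcal D$ is constant. The configurations of $\mathcal D'$ divide the ball into finitely many semialgebraic sets. One of them contains a nonempty open set $O$.

By Observation 1, both datasets have the same triple (3) on $O$. Lemma 2 gives $P_i'=P_i$ and $x'_i=\pm x_i$ after reordering. Regularity gives $P_i\ne0$, so $x_i$ and $x'_i$ activate the same nonempty set of first-layer neurons on $O$. Opposite inputs activate disjoint sets. Hence $x_i'=x_i$. □

**Proof of (b).** By Observation 1, a dataset with the same inputs is a look-alike exactly when

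$$
Z^\top y'=Z^\top y\quad\text{and}\quad\|y'\|=\|y\|. \tag{5}
$$

If $\operatorname{rank}Z=n$ this forces $y'=y$. Together with (a), this proves the first claim.

If $\operatorname{rank}Z<n$, then $\Pi y\ne y$ for almost every $y$. By Fubini's theorem, we may assume this. The labels $y'=2\Pi y-y$ differ from $y$ and satisfy (5). On all of weight space,

$$
n\big(\hat\ell_{\mathcal D}(V)-\hat\ell_{\mathcal D'}(V)\big)=2\sum_i(y'_i-y_i)f_V(x_i).
$$

Using one neuron per layer, the network can compute $\rho(\langle v,x\rangle)$ for any $v$. Pick $i$ with $y'_i\ne y_i$. As a function of $v$, the sum is not differentiable at a point orthogonal to $x_i$ and to no other input. It is therefore not identically zero, and the landscapes differ.

For the last claim, set $x_i=e_{\chi(i)}$, where $\chi(i)$ is the group of $i$. The vectors $\pi_i\otimes x_i$ are then independent. By generic rank they are independent for almost every $X$. □

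**Proof of (c).** Hold the configuration fixed. Then (3) is a polynomial map from $\mathbb R^{n(d+1)}$ to a space of dimension

$$
R\,d(d+1)/2+dM+1\le R(d+1)(d+2)/2<n(d-1).
$$

Almost every dataset is a point of maximal rank. By the constant rank theorem, the fiber through it is locally a manifold of dimension greater than $2n$.

The datasets obtained by rescaling the inputs and changing the labels form a linear space of dimension $2n$. The fiber therefore contains datasets $\mathcal D'$ outside that space and arbitrarily close to $\mathcal D$. A sufficiently close one has the same configuration near $W$, so it is a look-alike. It has a nonzero input $x'$ parallel to none of the $x_i$.

Choose $v\perp x'$ with $\langle v,x_i\rangle\ne0$ for all $i$. Let $V$ have every first-layer row equal to $v$ and all later weights equal to $1$. Near $V$, each $x_i$ has either all gates on or all gates off, so $V$ is not a kink of $\mathcal D$. The first-layer gates of $x'$ change arbitrarily close to $V$, so $V$ is a kink of $\mathcal D'$. □

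**Proof of Corollary 1.** The description of the look-alikes restates (a) and (5). By (2), the vector of Taylor approximations to the outputs is $Z\big(\theta(W)+D\theta(W)[V-W]\big)$. It lies in the column space of $Z$, so $\|y-\Pi y\|^2\le n\mathfrak T_W^*$. With one hidden layer and nonzero output weights, $D\theta(W)$ is onto and equality holds. Finally, the triangle inequality bounds the difference of the root losses by $\|y-y'\|/\sqrt n\le2\|u\|/\sqrt n$. □

## A4. Proof of Theorem 3

Rescaling a layer does not change any gate, so assume that the weights have unit variance. Throughout, $m$ is sufficiently large and $c>0$ denotes constants independent of $m$, $d$ and $\mu$.

List the gates layer by layer as $g_1,\dots,g_K$, where $m\le K\le LAm$. Given $W$, the values of $g_1,\dots,g_{t-1}$ partition input space into at most $2^K$ **cells**. For $x\sim\mu$, let $\nu_t$ be $\mu$ conditioned on the cell of $x$. This cell has positive mass almost surely.

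The first lemma shows that cells remain spread out when viewed from any hidden layer. If gate $t$ is in layer $l$, call two inputs **$\alpha$-separated for $t$** when their representations $h_{l-1}$ are nonzero and the sine of the angle between them is at least $\alpha$.

**Lemma 3.** *There is $\alpha=\alpha(L,A)\in(0,1)$ such that, for every $t$, the quantity*

$$
\xi_t=\nu_t^{\otimes2}\{\text{pairs that are not }\alpha\text{-separated for }t\}
$$

*satisfies $\mathbb E_{W,x}\,\xi_t\le e^{-cm}$.*

*Proof.* Put $\bar a_l=W_lh_{l-1}/\|h_{l-1}\|$. Call a nonzero input *typical* if, in every hidden layer, $\|\bar a_l\|\le2\sqrt{p_l}$ and at least $p_l/4$ coordinates of $\bar a_l$ are positive. Given a nonzero $h_{l-1}$, the vector $\bar a_l$ is standard Gaussian. An input drawn from $\mu$ independently of $W$ is therefore typical with probability at least $1-e^{-cm}$.

*Independent inputs.* Let $x',x''\sim\mu$ be independent of each other and of $W$. Let $\sigma_l$ be the sine of the angle between their representations at layer $l$. Fix $\lambda\in(0,1/10)$. By R3, $\Pr[\sigma_0<\lambda]\le(A\lambda)^{m-1}$.

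For $l\ge1$, condition on the inputs, on $W_1,\dots,W_{l-1}$ and on $\bar a_l'$. Suppose $\sigma_{l-1}\ge\lambda^l$. Then $\bar a_l''$ is Gaussian with covariance $\sigma_{l-1}^2I$.

If both inputs are typical and $\sigma_l<\lambda^{l+1}$, then $\rho(\bar a_l'')$ lies within $r=2\lambda^{l+1}\sqrt{p_l}$ of the span of $\rho(\bar a'_l)$. There is also a set $S$ of $\lceil p_l/4\rceil$ coordinates on which $\bar a''_l$ is positive. The restriction of $\bar a''_l$ to $S$ then lies within $r$ of the span of the restriction of $\rho(\bar a'_l)$.

For fixed $S$, project onto $j=|S|-1\ge p_l/8$ dimensions orthogonal to that span. By (4), the probability is at most $(32e\lambda^2)^{j/2}\le(10\lambda)^{p_l/8}$. A union bound over $S$ gives $2^{p_l}(10\lambda)^{p_l/8}$.

Since $K\le LAm$, we can choose $\lambda=\lambda(L,A)$ so that this bound and $(A\lambda)^{m-1}$ are both at most $8^{-K}$. Set $\alpha=\lambda^{L-1}$. Considering the first layer with $\sigma_l<\lambda^{l+1}$ gives

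$$
\Pr[x',x''\text{ are typical but not }\alpha\text{-separated for }t]\le L\,8^{-K}. \tag{6}
$$

*Inputs from the same cell.* Now draw $x',x''$ independently from $\nu_t$, and average over $x$. For every $W$, each of $x',x''$ has law $\mu$. The pair has density $\mathbf 1[\text{same cell}]/\mu(\text{cell})$ with respect to $\mu\otimes\mu$.

Cells of mass below $4^{-K}$ have total mass at most $2^{-K}$. On the remaining cells the density is at most $4^K$. By (6),

$$
\mathbb E\,\xi_t\le2e^{-cm}+2^{-K}+4^K L\,8^{-K}.
$$

Decreasing $c$ completes the proof. □

Let $q_t=\nu_t\{g_t=1\}$. Call gate $t$ **$\kappa$-uncertain** if $\kappa\le q_t\le1-\kappa$. For fixed $W$, this depends only on the preceding gates of $x$.

**Lemma 4.** *For every $\eta\in(0,1)$ there is $\kappa=\kappa(\eta,L,A)>0$ such that, with probability at least $1-e^{-cm}$ over $(W,x)$, all but at most $\eta K$ gates are $\kappa$-uncertain.*

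*Proof.* Let $\gamma=\sqrt{1-\alpha^2}<1$, and consider $r$ unit vectors with pairwise inner products at most $\gamma$. By Slepian's inequality, a Gaussian hyperplane leaves them all on one side with probability at most

$$
\tau_r=2\Pr\Big[\sqrt\gamma\,U_0+\sqrt{1-\gamma}\max_{1\le i\le r}U_i\le0\Big],
$$

where the $U_i$ are independent standard Gaussians. Since $\tau_r\to0$, we can fix $r$ with $\tau_r\le\eta/8$. Set $\kappa=1/(2r)$.

Let $\mathcal F_t$ be generated by $x$ and the incoming weights of the first $t$ neurons. The measure $\nu_t$, the number $\xi_t$ and the representation map feeding neuron $t$ are $\mathcal F_{t-1}$-measurable. The weights of neuron $t$ are independent of $\mathcal F_{t-1}$. Computing the probability that gate $t$ agrees on $r$ independent draws from $\nu_t$ gives

$$
\mathbb E\big[q_t^r+(1-q_t)^r\mid\mathcal F_{t-1}\big]\le r^2\xi_t+\tau_r .
$$

If the gate is not $\kappa$-uncertain, the expression inside the expectation is at least $(1-\kappa)^r\ge1/2$.

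Let $I_t$ indicate that gate $t$ is not $\kappa$-uncertain and $\xi_t\le\eta/(8r^2)$. Then $I_t$ is $\mathcal F_t$-measurable and $\mathbb E[I_t\mid\mathcal F_{t-1}]\le\eta/2$. The Azuma–Hoeffding inequality gives $\Pr[\sum_tI_t>\eta K]\le e^{-\eta^2K/2}$. By Lemma 3 and Markov's inequality, the probability that any $\xi_t$ exceeds $\eta/(8r^2)$ is also exponentially small in $m$. □

**Lemma 5.** *Fix $W$, an integer $k\ge1$ and $\beta,\kappa\in(0,1)$. Put $\eta=\beta2^{-k-1}$, and let $\mathcal G$ be the event that all but at most $\eta K$ gates of $x$ are $\kappa$-uncertain. Let $G$ be a linear space of multilinear polynomials in $g_1,\dots,g_K$, of degree at most $k$, with $\dim G\ge\beta K^k$. Then*

$$
\Pr_x[\mathcal G\text{ holds and all of }G\text{ vanishes at the gates of }x]\le kK^{k-1}(1-\kappa)^{\eta K}.
$$

*Proof.* For $0\le j\le k$ put $\beta_j=\beta2^{j-k}$. Let $\psi_j$ be the supremum of this probability over spaces of degree at most $j$ and dimension at least $\beta_jK^j$. A nonzero constant never vanishes, so $\psi_0=0$.

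Let $G$ be such a space with $j\ge1$. We may assume it contains no nonzero constant. Its elements that involve only $g_1,\dots,g_t$ have the form $g_t\phi_1+\phi_0$, where $\phi_0,\phi_1$ involve only earlier gates. Let $G_t$ be the space of the coefficients $\phi_1$.

The kernel of the map to $\phi_1$ consists of the elements involving only $g_1,\dots,g_{t-1}$. Hence $\sum_t\dim G_t=\dim G$. Each $G_t$ has degree at most $j-1$ in at most $K-1$ variables, so $\dim G_t\le K^{j-1}$. Therefore

$$
J=\{t:\dim G_t\ge\beta_{j-1}K^{j-1}\}\quad\text{has size at least }\beta_jK/2\ge2\eta K .
$$

The probability that $\mathcal G$ holds and all of $G_t$ vanishes for some $t\in J$ is at most $K\psi_{j-1}$.

Define a prediction $\hat g_t$ from the earlier gates as follows. If some $g_t\phi_1+\phi_0\in G$ has $\phi_1\ne0$ at those gates, choose one and put $\hat g_t=-\phi_0/\phi_1$. Otherwise put $\hat g_t=0$. If $G$ vanishes and no $G_t$ with $t\in J$ does, then every prediction in $J$ is correct. On $\mathcal G$, at least $\eta K$ of these predictions concern uncertain gates.

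Given the earlier gates, a prediction of an uncertain gate is correct with probability at most $1-\kappa$. Thus

$$
\mathbb E_x\prod_{t\in J:\ t\text{ is }\kappa\text{-uncertain}}\frac{\mathbf 1[g_t=\hat g_t]}{1-\kappa}\le1 .
$$

Markov's inequality gives $\psi_j\le K\psi_{j-1}+(1-\kappa)^{\eta K}$. The lemma follows by iteration. □

**Proof of Theorem 3.** Using $g_t^2=g_t$, the coordinates of the pair vector are $R$ distinct multilinear monomials of degree at most $k=2(L-1)$. By R1, $R\ge(K/(2LA))^k$.

For $i\le N$, condition on $W$ and $x_1,\dots,x_{i-1}$. The linear forms that annihilate $P_1,\dots,P_{i-1}$ define a space $G$ of polynomials with

$$
\dim G\ge\varepsilon R\ge\beta K^k,\qquad\beta=\varepsilon(2LA)^{-k}.
$$

If $P_i$ is in the span of its predecessors, then all of $G$ vanishes at the gates of $x_i$.

Take $\eta=\beta2^{-k-1}$ and $\kappa$ from Lemma 4. Apply Lemma 5 conditionally, and use Lemma 4 to bound the unconditional probability that $\mathcal G$ fails for $x_i$. This gives

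$$
\Pr\big[P_i\in\operatorname{span}(P_1,\dots,P_{i-1})\big]\le e^{-cm}+kK^{k-1}(1-\kappa)^{\eta K}.
$$

Decrease $c$ and sum over $i$. For path vectors, use $k=L-1$ and $M\ge(K/(2LA))^k$. □

## A5. Proof of Theorem 1

*Proof.* The dataset has a density, so Theorem 2 applies almost surely. Given a nonzero input to layer $l$, its pre-activations are almost surely nonzero, and all are negative with probability $2^{-p_l}$. Hence $W$ is regular with probability at least $1-nL2^{-m}$.

Suppose $n\le(1-\varepsilon)n_2$. Divide the examples, in advance and as evenly as possible, into $d-1$ groups. For large $m$, any two groups together have at most

$$
(1-\varepsilon)R\,\frac d{d-1}+2\le(1-\varepsilon/2)R
$$

members. There are at most $n^2$ pairs of nonempty groups. By Theorem 3, the configuration splits except with probability $n^3e^{-c'm}$, for some $c'>0$. Theorem 2(a) then identifies the inputs.

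Suppose $n\le(1-\varepsilon)n_1$. Since $n_1\le n_2$ for large $m$, the preceding paragraph applies. Divide the examples also into $d$ groups of size at most $(1-\varepsilon)M+1\le(1-\varepsilon/2)M$. Except with probability $ne^{-c'm}$, every group has independent path vectors. By Theorem 2(b), the only look-alike is $\mathcal D$.

If $n>n_1$, then $\operatorname{rank}Z<n$, so the landscape is not revealed. If $n\ge(1+\varepsilon)n_2$, then Theorem 2(c) applies as well, because $d\ge m$ is large. For sufficiently small $c$ and $n\le e^{cm}$, the failure probabilities sum to at most $e^{-cm}$. □

## A6. Proof of Theorem 4

*Proof.* Let $\mathcal D'$ be a look-alike. As in the proof of Theorem 2(a), choose a nonempty open set $O$ near $W$ on which the losses agree and both configurations are constant. On $O$ the margins are the polynomials $u_i=y_i\langle\theta(V),z_i\rangle$ and $u'_i=y'_i\langle\theta(V),z'_i\rangle$.

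Fix $V\in O$ and multiply its output layer by $t$. For $t$ near $1$,

$$
\sum_i\log(1+e^{-tu_i})=\sum_i\log(1+e^{-tu'_i}).
$$

Both sides are real-analytic, so the identity holds for all real $t$. Now

$$
\log(1+e^{-a})=\log2-a/2+\log\cosh(a/2).
$$

Every Taylor coefficient of $\log\cosh$ of positive even degree is nonzero, being a nonzero multiple of an even-index Bernoulli number. Expanding at $t=0$ gives

$$
\sum_iu_i=\sum_iu'_i,\qquad \sum_iu_i^{2j}=\sum_i(u'_i)^{2j}\quad(j\ge1).
$$

These identities hold on $O$, and hence as polynomials in $V$. By Newton's identities, $\prod_i(T-u_i^2)=\prod_i(T-(u'_i)^2)$. Since $\mathbb R[V]$ is an integral domain, $u_i'=\pm u_i$ after reordering.

Path monomials are distinct, so $z_i'=\pm z_i\ne0$. It follows that $\pi'_i=\pi_i$ and $x'_i=\pm x_i$. Opposite inputs have no active first-layer neuron in common, so $x_i'=x_i$.

The first identity now reads $\sum_i(y_i-y'_i)\,\pi_i\otimes x_i=0$. If $y'\ne y$, this is a nontrivial linear condition on the inputs, because each $\pi_i$ is nonzero. There are finitely many choices of labels and configurations, so almost every choice of inputs satisfies none of these conditions. □
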